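# A Nearly Tight Lower Bound on Row Reads for Out-of-Core Low-rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized decompositions such as the subspace-orbit randomized SVD (SOR-SVD) scan an $n\times n$ matrix $O(\log n)$ times to obtain a rank-$k$ approximation whose spectral-norm error is within a constant factor of optimal. We ask whether an algorithm with random access to the rows can move much less data. The matrix is read-only and is fetched in panels of $b$ rows. Between fetches the algorithm keeps $n^{2-\delta}$ bits, where $\delta>0$ is fixed and $k,b\le n^{1-\delta}$. Its computations are otherwise unrestricted. We prove that it must fetch $\Omega(n\log n/\log\log n)$ rows in each of two cases: (i) the order of the fetches is arbitrary and possibly random, but independent of the data; (ii) the order is chosen adaptively and $bk\ge n^{\delta}$. In these cases the data movement of SOR-SVD is optimal up to a factor $O(\log\log n)$. The hard input is a random rank-$k$ matrix plus Gaussian noise.

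**Index Terms.** Low-rank approximation, randomized algorithms, out-of-core computation, communication cost, time–space tradeoffs.

## I. Introduction

When a matrix does not fit in fast memory, the cost of decomposing it is largely the cost of fetching it. Kaloorazi and de Lamare [1] designed SOR-SVD with this cost in mind and measured it in passes through the data. Their basic method makes two or three passes. Its error bound, however, carries a factor of order $\sqrt n$, and when the trailing singular values are flat, removing that factor takes on the order of $\log n$ power iterations.

An out-of-core algorithm need not work this way. It can update its estimate after every row, reshuffle the rows between passes, sample them with replacement, or choose the next row from what it has seen. Such freedom can be useful. Stochastic methods improve on the power method for many tall matrices [3], and one pass of Oja's method can solve problems that no mergeable sketch of comparable size can [4]. Lower bounds for matrix–vector products therefore do not settle how much data must be moved.

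*Our Contributions*

Fix an approximation factor $\alpha\ge1$ and $\delta\in(0,1)$. Consider algorithms that fetch panels of $b\le n^{1-\delta}$ rows from a read-only matrix, keep $n^{2-\delta}$ bits between fetches, and return a matrix of rank at most $k\le n^{1-\delta}$. We prove (Theorem 2) that, for large $n$, attaining error $\alpha\sigma_{k+1}$ in the spectral norm requires

$$c(\alpha)\,\delta\,\frac{n\log n}{\log\log n}$$

row reads, provided that the order of reading is independent of the data or that $bk\ge n^\delta$.

The first case covers random reshuffling and uniform sampling at every rank in this range. The second covers adaptive access to single rows when $k\ge n^\delta$, and adaptive access to panels of $n^\delta$ rows even when $k=1$. SOR-SVD needs $O(n\log n)$ row reads. To our knowledge, no lower bound exceeding a constant number of reads per row was known for this problem under random access.

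The main difficulty is that a row may be reread in the company of different rows each time. What the memory says about it may then be decodable only with the help of other rows. We attach to each group of rows an *implicit subspace*, outside of which its noise cannot be predicted even when all other rows are known. We then show that the overlap of these subspaces with the signal grows by at most a constant factor for every $n$ rows read, up to a small additive error.

*Notation*

We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $\langle X,X'\rangle=\operatorname{tr}(X^TX')$, and $|y|$ for the Euclidean norm. For an index set $N$, $X_N$ consists of the rows of $X$ in $N$, and $I_N$ is the coordinate projector onto $N$. Projectors are orthogonal and logarithms are natural. The letter $C$ denotes constants that depend only on $\alpha$. Throughout, $n$ is sufficiently large in terms of $\alpha$ and $\delta$.

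Section II defines the model and reviews earlier results. Section III constructs the implicit subspaces, and Section IV derives the lower bound. Section V lists what remains open.

## II. Mathematical Model and Prior Works

A matrix $A\in\mathbb R^{n\times n}$ is stored in read-only slow memory as $n/b$ panels of $b$ rows. An *algorithm with $S$ bits of memory* has a state in $\{0,1\}^S$ and free access to a random seed independent of $A$. Each step has two parts:

1. It selects a panel, as a function of the step number, the state and the seed.
2. It reads the panel exactly and replaces its state by an arbitrary measurable function of the step number, the state, the seed and the entries read.

A step costs $b$ row reads. After a prescribed number of steps, the algorithm outputs a matrix $\hat A$ of rank at most $k$, determined by its state and seed. It is *oblivious* if the selected panels do not depend on the state.

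Our input is a noisy low-rank matrix, of the kind tested in [1, Sec. V-A]. Put $\theta=20\alpha$ and $\gamma=\theta/\sqrt n$. Let $U,V\in\mathbb R^{n\times k}$ and $G,H\in\mathbb R^{n\times n}$ have independent standard Gaussian entries, and set

$$A=Y+H,\qquad Y=\gamma UV^T+G. \tag{1}$$

The algorithm sees only $A$. The split of the noise into two parts is used in the analysis.

For comparison, Alg. 1 gives SOR-SVD [1] with sample size $k$.

> **Algorithm 1: SOR-SVD with $q$ power iterations**
>
> 1. Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$ and set $T_2=\Omega$.
> 2. Repeat $q+1$ times: $T_1=AT_2$, then $T_2=A^TT_1$.
> 3. Compute orthonormal bases $Q_1,Q_2$ for the ranges of $T_1,T_2$.
> 4. Return $\hat A=Q_1(Q_1^TAQ_2)Q_2^T$.

The classical communication lower bounds of numerical linear algebra concern reorderings of prescribed arithmetic operations [5]. For algorithms restricted to matrix–vector products, Simchowitz, El Alaoui and Recht [6] showed that a logarithmic factor is necessary for principal component analysis. Bakshi and Narayanan [7] proved an $\Omega(\log n/\sqrt\eta)$ bound for $(1+\eta)$-approximation in the spectral norm. Zhang et al. [8] determined the joint dependence on rank and accuracy up to logarithms. Kacham and Woodruff [9] proved that $\Omega(\log n/\log\log n)$ rounds are needed when each round makes $n^{2-\delta}$ linear measurements. These are the closest results in their conclusions, and all of them restrict what may be computed from the data.

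With unrestricted computation, there are one-pass memory lower bounds for the top eigenvector [4], [10], multi-pass bounds for detecting planted structures in a stream [11], and quadratic-memory bounds for regression from fresh samples [12]. None of these lets the algorithm choose which old rows to revisit.

For random access, algebraic time–space tradeoffs such as [13] rely on the output being larger than the memory, which is not the case here. Another approach [14], [15] cuts the computation into segments, finds two small sets of inputs that are never read together, and fixes all other inputs. For (1), the fixed rows would already reveal the signal. We borrow the division into segments and analyze all groups of rows simultaneously.

Our partition procedure is a Gaussian analogue of the density-restoring partition of Göös, Pitassi and Watson [16]. The plan of bounding the geometric growth of an overlap comes from [6].

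## III. Implicit Subspaces of an Out-of-Core Algorithm

Assume that

$$1\le k,b\le n^{1-\delta},\qquad S\le n^{2-\delta}. \tag{2}$$

Let $\epsilon$ be the reciprocal of a large integer depending only on $\alpha$; the requirements on it appear in the appendices. Put

$$c=\epsilon/20,\qquad D=kn^{1-\delta/2}.$$

Then $k^2\le D$ and $k^2S\le D^2$.

Until Theorem 2, we fix a *deterministic oblivious* algorithm that makes at most $c\delta n\log n/\log\log n$ row reads. Append one scan that leaves the state unchanged, so that every row is read. The total is at most $pn$ reads, where

$$p=\lceil c\delta\log n/\log\log n\rceil+1.$$

Set $d=p/\epsilon$.

**Segments and windows.** Cut the computation into consecutive *segments* of at most $\epsilon n/d$ row reads. Since $b\le\epsilon n/(2d)$, every segment but the last can be given more than $\epsilon n/(2d)$ reads. After adding empty segments there are exactly $2d^2$. Group them into $2d$ consecutive *windows* of $d$ segments each, and let window $2d+1$ be empty. A window reads at most $\epsilon n$ rows.

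Let $\Pi_t$ be the list of states at the ends of the first $td$ segments. It takes at most $e^h$ values, where $h=2d^2S$.

**Classes and neighborhoods.** A row is *heavy* if more than $d$ segments read it. The set $R_*$ of heavy rows has size at most $\epsilon n$. Two other rows belong to the same *class* if exactly the same segments read them. The number $K$ of classes satisfies

$$K\le\sum_{j\le d}\binom{2d^2}{j}\le(2ed)^d\le n^{\delta/16}. \tag{3}$$

For a class $J$ and $1\le t\le2d+1$, the *neighborhood* $N_t(J)$ consists of the heavy rows, the rows read in window $t$, and the rows read by the segments that read $J$. Thus

$$J\subseteq N_t(J),\qquad |N_t(J)|\le3\epsilon n,$$

and the complement of $N_t(J)$ is a union of classes.

**Partitioning a set of noise matrices.** Let $\mu$ be standard Gaussian measure on $\mathbb R^{J\times n}$. Let $\mathcal C$ be a set of positive measure and $P$ a projector on $\mathbb R^J$. A matrix $\Psi$ is a *witness* for $(\mathcal C,P)$ if

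$$\operatorname{rank}\Psi\le k,\qquad \|\Psi\|_F\le1,\qquad P\Psi=0,$$

and

$$\mu\{X\in\mathcal C:\langle X,\Psi\rangle>2\sqrt D\}>e^{-D}\mu(\mathcal C).$$

Alg. 2 is used only in the proof.

> **Algorithm 2: Partition of a measurable set $\mathcal E\subseteq\mathbb R^{J\times n}$**
>
> While $\mu(\mathcal E)\ge e^{-h-D}$:
>
> 1. Set $\mathcal C=\mathcal E$ and $P=0$.
> 2. While a witness $\Psi$ exists, intersect $\mathcal C$ with $\{X:\langle X,\Psi\rangle>2\sqrt D\}$ and add the column space of $\Psi$ to the range of $P$.
> 3. Record the *cell* $\mathcal C$ with its projector $P$, and remove it from $\mathcal E$.
>
> What is left of $\mathcal E$ is the *remainder*.

**Lemma 1.** Alg. 2 produces finitely many cells. No recorded pair $(\mathcal C,P)$ has a witness, and every recorded projector has rank at most $r=k(h/D+1)$. Moreover, $rk\le3d^2D$.

*Proof.* Suppose that step 2 has been executed $j$ times for one cell. The $j$ witnesses have mutually orthogonal column spaces, so their inner products with $X$ are independent centered Gaussians of variance at most one. Hence

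$$e^{-jD}e^{-h-D}\le\mu(\mathcal C)\le e^{-2jD}.$$

This gives $j\le h/D+1$, and each execution raises the rank by at most $k$. Every cell has measure at least $e^{-2(h+D)}$, so there are finitely many. Finally, $rk=2d^2k^2S/D+k^2\le3d^2D$. $\square$

**Remark 1.** The measure in the definition of a witness is lower semicontinuous in $\Psi$. We may therefore always take the first witness of the form $(I-P)\Psi_0$, where $\Psi_0$ runs through a fixed dense sequence of matrices of rank at most $k$ in the Frobenius unit ball. The construction is then measurable in any parameters on which $\mathcal E$ depends measurably.

We now apply the procedure. Fix a class $J$, an index $0\le t\le2d$, and a possible value $\pi=(z_1,\dots,z_{td})$ of $\Pi_t$. Let $z_0$ be the initial state. Segment $j$ *agrees with* $\pi$ if, when started in state $z_{j-1}$, it ends in state $z_j$.

Let $\mathcal E(\pi)$ be the set of $X\in\mathbb R^{J\times n}$ such that, when $A_J$ is replaced by $Y_J+X$, every segment $j\le td$ that reads $J$ agrees with $\pi$. We always have $H_J\in\mathcal E(\Pi_t)$. Partition $\mathcal E(\Pi_t)$ by Alg. 2, and let $P_J^t$ be the projector of the cell containing $H_J$. If $H_J$ lies in the remainder, put $P_J^t=0$. The range of $P_J^t$ is the *implicit subspace* of $J$ at time $t$.

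For $t=0$ the set $\mathcal E$ is the whole space and has no witness, so $P_J^0=0$. For $t=2d+1$ we use a separate definition. Let $Q$ be an orthonormal basis of the row space of the output $\hat A$, and let $P_J^{2d+1}$ project onto the range of $A_JQ$.

**Lemma 2.** The projectors have the following properties.

(a) For $1\le t\le2d+1$ and $N=N_t(J)$, the projector $P_J^t$ has rank at most $r$ and is a function of $(\Pi_{t-1},Y_N,A_N)$.

(b) Let $0\le t\le2d$, and let $\Phi\in\mathbb R^{n\times k}$ be any measurable function of $(\Pi_t,U,V,G,H_{J^c})$. With probability at least $1-2e^{-D}$,

$$\langle H_J,(I-P_J^t)U_J\Phi^T\rangle\le2\sqrt D\,\|U\|\,\|\Phi\|_F.$$

*Proof.* (a) For $t\le2d$, the list $\Pi_t$ is determined by $\Pi_{t-1}$ and the rows read in window $t$. The set $\mathcal E(\pi)$ depends only on $\pi$, on $Y_J$, and on the other rows of the segments that read $J$. Also $H_J=A_J-Y_J$. For $t=2d+1$, the matrix $Q$ is determined by $\Pi_{2d}$ and has at most $k\le r$ columns.

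(b) Condition on $(U,V,G,H_{J^c})$. Then $H_J$ has law $\mu$, and the sets $\mathcal E(\pi)$ and their partitions are fixed. Whether the segments that do not read $J$ all agree with $\pi$ is also fixed. If they do, $\{\Pi_t=\pi\}=\{H_J\in\mathcal E(\pi)\}$. If they do not, $\{\Pi_t=\pi\}$ is empty.

The cells and remainders belonging to lists of the first kind therefore partition $\mathbb R^{J\times n}$. The remainders have total measure at most $e^he^{-h-D}=e^{-D}$. On a cell, $\Psi=(I-P_J^t)U_J\Phi^T$ is constant, has rank at most $k$, and satisfies $P_J^t\Psi=0$ and $\|\Psi\|_F\le\|U\|\|\Phi\|_F$. As there is no witness, the inequality fails on at most an $e^{-D}$ fraction of the cell. $\square$

**Remark 2.** In (b), the test $\Phi$ may use every row outside $J$, whereas in (a) the projector uses only a small neighborhood. This lets us go back one window at a time without accumulating a growing set of revealed rows.

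## IV. Analysis of Out-of-Core Algorithms

Let $P^t$ be the $n\times n$ block-diagonal projector with blocks $P_J^t$ on the classes and zero on $R_*$. We track the overlap

$$x_t=\|P^tU\|_F,\qquad x_0=0.$$

### A. Deterministic Bounds

Put $\rho=1/(10\theta^3)$. Let $\mathcal G$ be the event on which:

- all singular values of $U$ and $V$ lie in $[0.9\sqrt n,\,1.1\sqrt n]$;
- $\|G\|$, $\|H\|$ and $\|G+H\|$ are at most $3\sqrt n$;
- $\|U_N\|\le\rho\sqrt n$ and $\|G_N\|\le(1+\rho)\sqrt n$ whenever $|N|\le3\epsilon n$.

This event does not depend on the algorithm. On $\mathcal G$ we have $\sigma_{k+1}(A)\le3\sqrt n$. We also have $\|Y_N\|\le(1+2\theta\rho)\sqrt n$ for these sets $N$, so

$$\|Y\|\le2\theta\sqrt n,\qquad \gamma^2\|Y_N\|^2\le\theta^2+\tfrac12\quad\text{for all }|N|\le3\epsilon n. \tag{4}$$

An accurate output forces a large final overlap.

**Lemma 3.** On $\mathcal G$, if $\|A-\hat A\|\le3\alpha\sqrt n$, then $x_{2d+1}^2\ge nk/2$.

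*Proof.* Let $\bar P=P^{2d+1}+I_{R_*}$. Since $(I-\bar P)AQ=0$,

$$(I-\bar P)A=(I-\bar P)(A-\hat A)(I-QQ^T).$$

Hence $\gamma\|(I-\bar P)UV^T\|\le(3\alpha+3)\sqrt n\le6\alpha\sqrt n$. Since $\gamma\sigma_k(V)\ge18\alpha$, we get $\|(I-\bar P)U\|\le\sqrt n/3$. Therefore

$$x_{2d+1}^2=\|U\|_F^2-\|(I-\bar P)U\|_F^2-\|U_{R_*}\|_F^2\ge(0.81-\tfrac19-\rho^2)nk\ge nk/2.\qquad\square$$

Next we express the signal on a small set $N$ through the rows outside it. Define

$$E_U=U-\gamma GV,\qquad E_V=V-\gamma G^TU,$$

and, for $|N|\le3\epsilon n$,

$$\Delta_1=\gamma^2U_N(nI-V^TV),\qquad \Delta_2=\gamma^2V(|N|I-U_N^TU_N).$$

With $a_N=1+\gamma^2|N|$, let

$$\Gamma_N=\big((1+\theta^2)a_NI-\gamma^2Y_NY_N^T\big)^{-1} \tag{5}$$

if $\gamma^2\|Y_N\|^2\le\theta^2+\frac12$, and let $\Gamma_N=0$ otherwise. In either case $\Gamma_N$ is a function of $Y_N$, with $\|\Gamma_N\|\le2$ and $\|\gamma\Gamma_NY_N\|\le C$. The matrix inverted in (5) plays the role that the Bethe Hessian [17] plays in spectral inference.

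**Lemma 4.** On $\mathcal G$,

$$U_N=\gamma^2\Gamma_NY_NG_{N^c}^TU_{N^c}+\Xi_N,$$

where

$$\Xi_N=\gamma\Gamma_NY_N(E_V+\Delta_2)+a_N\Gamma_N\big((E_U)_N+\Delta_1\big).$$

*Proof.* Substituting $G_N=Y_N-\gamma U_NV^T$ in the definitions of $E_U$ and $E_V$ gives

$$(1+\theta^2)U_N=\gamma Y_NV+(E_U)_N+\Delta_1,$$

$$a_NV=\gamma Y_N^TU_N+\gamma G_{N^c}^TU_{N^c}+E_V+\Delta_2.$$

Multiply the first identity by $a_N$, insert the second, and apply $\Gamma_N$. $\square$

### B. Average-Case Bounds

We use the following standard facts.

**Proposition 1** (see [18] for (a) and (b), Davidson and Szarek [19] for (c), and Maurey and Pisier [20, Thm. 2.2] for (d)). Let $Z,Z'$ be independent standard Gaussian vectors or matrices of the same size, and let $u\ge0$.

(a) If $f,f_1,\dots,f_m$ are real and 1-Lipschitz, then $\mathbb P\{f(Z)>\mathbb Ef(Z)+u\}\le e^{-u^2/2}$ and $\mathbb E\max_jf_j(Z)\le\max_j\mathbb Ef_j(Z)+\sqrt{2\log m}$.

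(b) If a set has Gaussian measure at least $1/2$, the distance from $Z$ to it exceeds $u$ with probability at most $e^{-u^2/2}$.

(c) If $Z$ is $m_1\times m_2$ with $m_1\ge m_2$, then with probability at least $1-2e^{-u^2/2}$ all its singular values are within $\sqrt{m_2}+u$ of $\sqrt{m_1}$.

(d) If $f$ is a Lipschitz map into a finite-dimensional normed space, with derivative $f'$, then $\mathbb E\|f(Z)-\mathbb Ef(Z)\|\le\frac\pi2\,\mathbb E\|f'(Z)[Z']\|$.

Below, a statement holds *on $\mathcal G$ except with probability $\eta$* if the probability that $\mathcal G$ occurs and the statement fails is at most $\eta$.

**Proposition 2.** We have $\mathbb P(\mathcal G^c)\le e^{-n/C}$. For each fixed $N$ with $|N|\le3\epsilon n$, the bound $\|\Delta_1\|_F+\|\Delta_2\|_F\le C\sqrt D$ holds on $\mathcal G$ except with probability $2e^{-D}$.

*Proof.* See Appendix A.

For $1\le t\le2d+1$, define the $n\times n$ *transfer matrix* $M^t$. Its heavy rows are zero, and its rows in a class $J$ are

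$$M^t_J=\gamma^2(\Gamma_NY_N)_J\,H^TI_{N^c},\qquad N=N_t(J). \tag{6}$$

Each block has bounded norm on $\mathcal G$, which only gives $\|M^t\|\le C\sqrt K$. The next result moves the factor $\sqrt K$ into an additive term.

**Proposition 3.** There is $L\ge1$, depending only on $\alpha$, such that for each $t$ the following holds on $\mathcal G$ except with probability $e^{-D}$. For all $X\in\mathbb R^{n\times k}$ with $\|X\|\le1.1\sqrt n$,

$$\|M^tX\|_F\le L\|X\|_F+C\sqrt{KD}.$$

*Proof.* See Appendix B.

The following lemma bounds the progress made in one window.

**Lemma 5.** For each class $J$ and $1\le t\le2d+1$, on $\mathcal G$ except with probability $(2K+5)e^{-D}$,

$$\|P_J^tU_J\|_F\le\|M_J^tP^{t-1}U\|_F+CdK\sqrt D.$$

*Proof.* Write $N=N_t(J)$ and $P=P_J^t$. Let $W=PU_J/\|PU_J\|_F$, with $W=0$ if $PU_J=0$, and put

$$\Phi=\gamma\big((\Gamma_NY_N)_J\big)^TW.$$

Then $\|\Phi\|_F\le C$. By Lemma 2(a), $\Phi$ is a function of $(\Pi_{t-1},U,Y_N,A_N)$. Since $PW=W$, Lemma 4 gives, on $\mathcal G$,

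$$\|PU_J\|_F=\langle W,U_J\rangle\le\gamma\langle G_{N^c},U_{N^c}\Phi^T\rangle+\|P(\Xi_N)_J\|_F. \tag{7}$$

*Step 1: the term containing $\Xi_N$.* Condition on $V$, and let $u^T$ and $g^T$ be corresponding rows of $U$ and $G$. The corresponding rows of $E_U$ and $Y$, written as columns, are $u-\gamma V^Tg$ and $\gamma Vu+g$. They are jointly Gaussian with cross-covariance $\gamma V^T-\gamma V^T=0$.

So, given $V$, the matrix $E_U$ is independent of $(Y,H)$ and has independent centered Gaussian rows of covariance $I+\gamma^2V^TV$. Symmetrically, given $U$, the matrix $E_V$ is independent of $(Y,H)$ and has independent centered Gaussian rows of covariance $I+\gamma^2U^TU$.

In $P(\Xi_N)_J$, each of $E_U$ and $E_V$ is multiplied on the left by a function of $(Y,H)$ that has rank at most $r$ and norm at most $C$. By Proposition 1(a), each product has Frobenius norm at most $C(\sqrt{rk}+\sqrt D)$ on $\mathcal G$ except with probability $e^{-D}$. With Lemma 1 and Proposition 2, we obtain

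$$\|P(\Xi_N)_J\|_F\le Cd\sqrt D \tag{8}$$

on $\mathcal G$ except with probability $4e^{-D}$.

*Step 2: replacing $G$ by $H$.* The matrix $(G-H)_{N^c}$ has independent centered Gaussian entries of variance 2. It is independent of $(U,V,G+H,G_N)$, and these variables determine $\Phi$. Thus, except with probability $e^{-D}$,

$$\langle G_{N^c},U_{N^c}\Phi^T\rangle\le\langle H_{N^c},U_{N^c}\Phi^T\rangle+2\sqrt D\,\|U\|\|\Phi\|_F. \tag{9}$$

*Step 3: passing to the earlier subspaces.* The set $N^c$ is a union of classes $J'$. For each of them, $\Phi$ is a function of $(\Pi_{t-1},U,V,G,H_{(J')^c})$, because $J'\cap N=\emptyset$. Apply Lemma 2(b) at time $t-1$ and sum over these classes. Except with probability $2Ke^{-D}$,

$$\langle H_{N^c},U_{N^c}\Phi^T\rangle\le\langle H_{N^c},(P^{t-1}U)_{N^c}\Phi^T\rangle+2K\sqrt D\,\|U\|\|\Phi\|_F. \tag{10}$$

By (6),

$$\gamma\langle H_{N^c},(P^{t-1}U)_{N^c}\Phi^T\rangle=\langle W,M_J^tP^{t-1}U\rangle\le\|M_J^tP^{t-1}U\|_F.$$

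Combining this with (7)–(10), and using $\gamma\|U\|\le1.1\theta$ on $\mathcal G$, proves the lemma. $\square$

We can now treat a fixed reading order. The very small probability in the next theorem is what allows adaptive orders afterwards.

**Theorem 1.** Assume (2). Every deterministic oblivious algorithm with $S$ bits of memory and at most $c\delta n\log n/\log\log n$ row reads satisfies

$$\mathbb P\big(\mathcal G\cap\{\|A-\hat A\|\le3\alpha\sqrt n\}\big)\le ne^{-D}.$$

*Proof.* By (3), the conclusions of Lemma 5 and Proposition 3 hold for all $J$ and $t$, on $\mathcal G$ except with probability

$$(2d+1)\big(K(2K+5)+1\big)e^{-D}\le ne^{-D}.$$

Take the Euclidean norm over the classes in Lemma 5. Since $\|P^{t-1}U\|\le1.1\sqrt n$, Proposition 3 yields

$$x_t\le\|M^tP^{t-1}U\|_F+CdK^{3/2}\sqrt D\le Lx_{t-1}+CdK^{3/2}\sqrt D.$$

Starting from $x_0=0$, we get

$$x_{2d+1}\le Cd^2L^{2d}K^{3/2}\sqrt D.$$

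Here $Cd^2L^{2d}=n^{o(1)}$, $K^{3/2}\le n^{3\delta/32}$, and $\sqrt D=n^{-\delta/4}\sqrt{nk}$. Hence $x_{2d+1}\le n^{-\delta/8}\sqrt{nk}$. By Lemma 3, $\|A-\hat A\|>3\alpha\sqrt n$. $\square$

**Theorem 2.** For every $\alpha\ge1$ there is $c>0$ such that the following holds for every $\delta\in(0,1)$ and all sufficiently large $n$. Let $1\le k,b\le n^{1-\delta}$. Consider a randomized algorithm in the model of Section II, with at most $n^{2-\delta}$ bits of memory and at most

$$c\,\delta\,\frac{n\log n}{\log\log n}$$

row reads. Suppose that either

(i) the algorithm is oblivious, or

(ii) $bk\ge n^\delta$.

Then, for $A$ as in (1), with probability at least $1-e^{-\sqrt n}$,

$$\|A-\hat A\|>3\alpha\sqrt n\ge\alpha\,\sigma_{k+1}(A).$$

*Proof.* Fix the seed. In case (i), there is one possible sequence of panels. In case (ii), there are at most $(n/b)\log n\le kn^{1-\delta}\log n$ steps. The number of possible sequences is then at most

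$$\exp(kn^{1-\delta}\log^2n)\le e^{D/2}.$$

For each sequence $\omega$, consider the oblivious algorithm that reads the panels listed in $\omega$ and uses the original update and output rules. On any input, the original algorithm has the same output as the one indexed by the sequence it actually follows. By Theorem 1 and Proposition 2, the conclusion fails with probability at most

$$e^{-n/C}+ne^{-D/2}\le e^{-\sqrt n},$$

since $D\ge n^{1-\delta/2}$ and $\delta<1$. Averaging over the seed completes the proof. $\square$

**Remark 3.** The bound does not rely on infinite precision. Round the entries of $A$ to multiples of $1/n$. This changes $A$ by at most 1 in norm, and on $\mathcal G$ the rounded entries have $O(\log n)$ bits. A factor-$\alpha$ approximation of the rounded matrix is then within $\alpha(3\sqrt n+1)+1\le6\alpha\sqrt n$ of $A$. Theorem 2, applied with $2\alpha$, gives a lower bound of the same order for such inputs.

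### C. Communication Cost of SOR-SVD

The corresponding upper bound follows from known estimates. In Alg. 1, the range of $Q_2$ contains that of $A^TQ_1$, so

$$\hat A=Q_1Q_1^TA=T_1(T_1^TT_1)^\dagger T_2^T.$$

Let $\Omega_1$ and $\Omega_2$ be the coordinates of $\Omega$ along the leading $k$ and the remaining right singular vectors of $A$. If $\Omega_1$ is invertible, [2, Thms. 9.1 and 9.2] give

$$\|A-\hat A\|\le\big(1+\|\Omega_2\Omega_1^{-1}\|^2\big)^{1/(4q+2)}\sigma_{k+1}(A).$$

With probability $1-O(1/n)$, we have $\|\Omega\|\le3\sqrt n$ and $\|\Omega_1^{-1}\|\le n^{3/2}$ (see [2, Sec. 10]). These bounds persist, up to a factor 2, when $\Omega$ is rounded to multiples of $n^{-5}$. Thus $q=O(\log n)$ suffices for any fixed $\alpha>1$.

If $A$ has $O(\log n)$-bit fixed-point entries, $T_1$ and $T_2$ can be computed exactly with $O(nk\log^2n)$ bits and at most $(2q+2)n$ row reads. For such inputs, fixed $\alpha>1$ and $k\le n^{1-2\delta}$, the optimal number of row reads with $n^{2-\delta}$ bits therefore lies between

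$$\Omega(n\log n/\log\log n)\quad\text{and}\quad O(n\log n)$$

in both cases of Theorem 2.

## V. Conclusion

For constant-factor approximation in the spectral norm with $n^{2-\delta}$ bits of memory, no data-independent order of reading rows improves on the worst-case data movement of SOR-SVD by more than a factor $O(\log\log n)$. The same holds for adaptive orders when $bk\ge n^\delta$.

The factor $\log\log n$ enters only through the number of classes in (3), and we do not know whether it can be removed. We have not proved the bound for adaptive algorithms with $bk=n^{o(1)}$, such as rank-one approximation with adaptive access to single rows. Access to individual entries and writing to slow memory are also outside the model.

## Appendix A: Proof of Proposition 2

Since $k=o(n)$, Proposition 1(c) shows that the first two conditions in $\mathcal G$ fail with probability exponentially small in $n$.

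For the third condition, require $\epsilon$ to satisfy

$$\sqrt{3\epsilon}\le\rho/4,\qquad 3\epsilon\log\frac{e}{3\epsilon}\le\rho^2/16.$$

There are then at most $e^{\rho^2n/16}$ sets $N$ with $|N|\le3\epsilon n$. By Proposition 1(c) with $u=\rho\sqrt n/2$, each violates the condition with probability at most $4e^{-\rho^2n/8}$. This proves the first assertion.

Fix $N$. We have

$$\mathbb E\big\|U_N^TU_N-|N|I\big\|_F^2=|N|k(k+1)\le2nk^2.$$

By Markov's inequality and the first assertion, the set

$$\big\{U':\ \|U'\|\le1.1\sqrt n,\ \ \big\|U_N'^TU_N'-|N|I\big\|_F\le3k\sqrt n\big\}$$

has Gaussian measure at least $1/2$. By Proposition 1(b), except with probability $e^{-D}$ it contains a matrix $U'$ with $\|U-U'\|_F\le2\sqrt D$. On $\mathcal G$ this gives

$$\big\|U_N^TU_N-|N|I\big\|_F\le3k\sqrt n+4.4\sqrt{nD}\le8\sqrt{nD}.$$

The same argument bounds $\|V^TV-nI\|_F$. Multiplying by $1.1\gamma^2\sqrt n$ bounds $\Delta_2$ and $\Delta_1$. $\square$

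## Appendix B: Proof of Proposition 3

We first record a consequence of Gaussian concentration.

**Lemma 6.** Let $B\in\mathbb R^{n\times n}$ have rows $b_i^T$, let $L_1,\dots,L_n\in\mathbb R^{n\times n}$ be fixed, and let $Z$ be an $n\times n$ standard Gaussian matrix. Let $X$ have rows $b_i^TZL_i$. If $\mathcal N$ is a finite set with $|L_iy|\le\lambda$ for all $i$ and all $y\in\mathcal N$, then

$$\mathbb E\max_{y\in\mathcal N}|Xy|\le\lambda\big(\|B\|_F+\|B\|\sqrt{2\log|\mathcal N|}\big).$$

*Proof.* For $y\in\mathcal N$,

$$\mathbb E|Xy|^2=\sum_i|b_i|^2|L_iy|^2\le\lambda^2\|B\|_F^2.$$

Also $|Xy|\le\lambda\|BZ\|_F\le\lambda\|B\|\|Z\|_F$. Since $Xy$ is linear in $Z$, its norm is $\lambda\|B\|$-Lipschitz. Apply Proposition 1(a). $\square$

Fix $t$. Let $\mathcal K$ be the set of matrices $Y$ satisfying (4). It is compact, convex, and invariant under changing the signs of rows.

For $i$ in a class $J$, put $N_i=N_t(J)$, and let $\Gamma_i$ be the matrix (5) for $N_i$, padded with zeros to size $n\times n$. For heavy $i$, put $N_i=\emptyset$ and $\Gamma_i=0$. Let $F(Y)$ have rows $f_i^T=e_i^T\Gamma_i$. Formula (5) defines $F$ smoothly on a neighborhood of $\mathcal K$, and $\|F\|_F\le2\sqrt n$ on $\mathcal K$. Row $i$ of the transfer matrix $M=M^t(Y,H)$ is

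$$\gamma^2f_i^TYH^T(I-I_{N_i}). \tag{11}$$

*Step 1: the derivative of $F$.* Fix $Y\in\mathcal K$, and let $Z$ be standard Gaussian. Row $i$ of $F'(Y)[Z]$ is

$$\gamma^2f_i^TZY^T\Gamma_i+\gamma^2f_i^TYZ^T\Gamma_i.$$

Lemma 6 applies to the first term with $B=\gamma^2F$ and $L_i=Y^T\Gamma_i$. It applies to the second with $B=\gamma^2FY$, $L_i=\Gamma_i$, and $Z^T$ in place of $Z$. Since $|\Gamma_iy|\le2|y_{N_i}|$ and $\|Y\|\le2\theta\sqrt n$,

$$\mathbb E\max_{y\in\mathcal N}\big|F'(Y)[Z]y\big|\le8\theta^3\Big(\max_{i,\,y\in\mathcal N}|y_{N_i}|\Big)\Big(2+\|F\|\sqrt{\tfrac2n\log|\mathcal N|}\Big). \tag{12}$$

Split any unit vector into its $\lfloor\sqrt\epsilon\,n\rfloor$ coordinates of largest magnitude and the rest. The first part lies in the unit ball of a coordinate subspace of that dimension. The second lies in the symmetric convex body

$$\mathcal B=\{y:\ |y|\le1,\ \ \max_jy_j^2\le1/(\sqrt\epsilon\,n)\}.$$

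A symmetric convex body of dimension $m$ contains a $1/2$-net, in its own norm, with at most $5^m$ points. The supremum of a seminorm over the body is at most twice its maximum over the net.

The nets of the coordinate balls have at most $(5e/\sqrt\epsilon)^{\sqrt\epsilon n}$ points in total, and $|y_{N_i}|\le1$ on them. The net of $\mathcal B$ has at most $5^n$ points, and $|y_{N_i}|^2\le3\sqrt\epsilon$ on it. Applying (12) to both gives

$$\mathbb E\|F'(Y)[Z]\|\le C_0\theta^3\big(1+g(\epsilon)\|F(Y)\|\big), \tag{13}$$

where $C_0$ is an absolute constant and $g(\epsilon)=\epsilon^{1/4}\sqrt{\log(5e/\sqrt\epsilon)}$. Note that $g(\epsilon)\to0$ as $\epsilon\to0$.

*Step 2: the norm of $F$.* Condition on any $V$ with $\|V\|\le1.1\sqrt n$. Then $Y$ has the law of $Z_0\Sigma^{1/2}$, where $Z_0$ is standard Gaussian and $\Sigma=I+\gamma^2VV^T\preceq4\theta^2I$. Let $\bar Y$ be the point of $\mathcal K$ nearest to $Y$ in the Frobenius norm.

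For a diagonal sign matrix $\Lambda$, the matrices $\Lambda\bar Y$ and $\bar Y$ have the same law, and $F(\Lambda\bar Y)=\Lambda F(\bar Y)\Lambda$. Hence $\mathbb EF(\bar Y)$ is diagonal, and its norm is at most 2.

The map $Z_0\mapsto\bar Y$ is $2\theta$-Lipschitz. Its derivative, which exists almost everywhere, sends an independent standard Gaussian to a centered Gaussian with covariance at most $4\theta^2I$. By Jensen's inequality, replacing that Gaussian by $2\theta Z$ can only increase the expectation of a seminorm. Proposition 1(d) and (13) therefore give

$$\mathbb E\|F(\bar Y)\|\le2+\pi C_0\theta^4\big(1+g(\epsilon)\,\mathbb E\|F(\bar Y)\|\big).$$

Our last requirement on $\epsilon$ is $\pi C_0\theta^4g(\epsilon)\le1/2$. The expectation is finite, so $\mathbb E\|F(\bar Y)\|\le C$.

*Step 3: the norm of $M$.* The matrix $H$ is independent of $(Y,V)$. Apply Lemma 6 to (11), with $B=\gamma^2F(\bar Y)\bar Y$ and a $1/2$-net of the unit ball. Still conditionally on $V$,

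$$\mathbb E\|M(\bar Y,H)\|\le C\big(1+\mathbb E\|F(\bar Y)\|\big)\le C.$$

On $\mathcal G$ we have $\bar Y=Y$. By Markov's inequality and Proposition 2, there is $L\ge1$, depending only on $\alpha$, such that

$$\mathcal G_0=\mathcal G\cap\{\|M\|\le L\}$$

has probability at least $1/2$.

*Step 4: amplification.* Regard $\mathcal G_0$ as a set of quadruples $(U,V,G,H)$. By Proposition 1(b), except with probability $e^{-D}$, the actual quadruple is within Euclidean distance $2\sqrt D$ of one in $\mathcal G_0$. Mark the quantities belonging to the latter by a tilde.

If the actual quadruple lies in $\mathcal G$, then

$$\|Y-\tilde Y\|_F+\|H-\tilde H\|_F\le C\sqrt D.$$

The factors $\Gamma_N$, $\gamma Y_N$ and $\gamma H$ in (6) have norm at most $C$ at both points. Each changes by at most $C\sqrt{D/n}$ in the Frobenius norm. For $\Gamma_N$, this follows from

$$\Gamma_N-\tilde\Gamma_N=\gamma^2\Gamma_N(Y_NY_N^T-\tilde Y_N\tilde Y_N^T)\tilde\Gamma_N.$$

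Summing squares over the $K$ classes gives $\|M-\tilde M\|_F\le C\sqrt{KD/n}$. Hence, whenever $\|X\|\le1.1\sqrt n$,

$$\|MX\|_F\le\|\tilde M\|\,\|X\|_F+\|M-\tilde M\|_F\,\|X\|\le L\|X\|_F+C\sqrt{KD}.\qquad\square$$
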